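\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[4]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\begin{document}
\begin{frontmatter}
\title{Using echoes for fixed-time linear output feedback control under
unknown multipath delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study fixed-time stabilization of controllable and observable linear
systems whose measurement is a weighted average of delayed copies of the
output. The delays are unknown constants in a known interval
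$[\tau_m,\tau_M]$, and the initial function is arbitrary. If the weights are
also unknown, then a causal linear controller with a finite settling time
exists if and only if the system matrix is nilpotent. The infimum of the
settling times is then exactly $\nu\tau_M$, where $\nu$ is the nilpotency
index. Next, we consider $k$ paths with known positive weights. Here
nilpotency is not needed. Provided that no admissible choice of delays hides
a mode, a smooth periodic feedback with a distributed artificial delay
achieves fixed-time input-to-state stability (ISS). For such systems with a
non-nilpotent matrix, the infimal settling time of linear controllers lies
between $(q+1)\tau_M$ and $(2q+1)\tau_M$, where $q=k$ for equal weights and
$q=k(k+1)/2$ for weights proportional to $1,\ldots,k$. Finally, linear
controllers that use only sampled measurements again require nilpotency as
soon as $k\geq2$.
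\end{abstract}
\end{frontmatter}

\section{Introduction}

A constant measurement delay $\tau$ multiplies every free motion of
$\dot x=Ax+Bu$ by $\ee^{-A\tau}$, and a controller that brings the state
exactly to zero has to undo this factor. For a known delay, this can be done
by act-and-wait feedback \cite{insperger,zhou22}. For an unknown delay, it
was observed in \cite{zfw} that the error $I_n-\ee^{-A\tau}$ is nilpotent
whenever $A$ is, so that it disappears after finitely many cycles. Zhang and
Fridman \cite{zf1} used this observation to design a static output feedback
with settling time $3nh$, where $h$ exceeds the delay bound $\tau_M$. The
design was extended in \cite{zf2} to all controllable and observable systems
with $A^\nu=0$, with settling time $3\nu h$. These results concern a single
unknown delay. They do not determine whether nilpotency, or the repetition of
$\nu$ cycles, is ever unavoidable.

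More is known when asymptotic convergence is sufficient. Time-invariant
controllers have a limited delay margin \cite{middleton}, whereas linear
periodic controllers tolerate an unknown delay with an arbitrarily large
known bound \cite{gaudette,miller}. Multiple unknown delays were treated by
time-varying feedback in \cite{zhou25}, and unknown distributed delays by
adaptive control in \cite{zhu}. These methods do not provide exact
convergence in a fixed time.

We ask what happens to the results of \cite{zfw,zf1,zf2} when the measurement
contains echoes, that is,
\[
y(t)=\sum_{j=1}^k a_jCx(t-\tau_j),\qquad a_j>0,\quad \sum_{j=1}^k a_j=1,
\]
with unknown constant $\tau_j\in[\tau_m,\tau_M]$. For controllable and
observable systems with arbitrary initial functions, we obtain the following
answers. The lower bounds hold for all causal linear controllers, including
time-varying and infinite-dimensional ones.

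\begin{itemize}
\item If the weights are unknown, then nilpotency is necessary and
sufficient, already for two paths, and the infimal settling time is exactly
$\nu\tau_M$ (Corollary~\ref{cor1}). Thus both restrictions of the existing
designs are intrinsic to this larger uncertainty class.

\item If the weights are known, then fixed-time ISS is achievable for every
$A$ and every $k$, provided that the echoes cannot cancel a mode. This
condition is also necessary (Theorem~\ref{th4}).

\item For non-nilpotent $A$, the settling time is at least $(k+1)\tau_M$, and
at least $(1+k(k+1)/2)\tau_M$ if the known weights are pairwise different
(Theorem~\ref{th2}). If no mode can be cancelled, these bounds are tight
within a factor of two for equal weights and for weights proportional to
$1,\ldots,k$, respectively (Corollary~\ref{cor2}).

\item With sampled measurements, two paths with known weights already force
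nilpotency for linear controllers (Theorem~\ref{th5}).
\end{itemize}

To the best of our knowledge, these are the first necessary and sufficient
conditions, and the first two-sided settling-time bounds, for fixed-time
control under multiple unknown constant measurement delays.

Our controllers send measured numbers back through the plant, so that they
return multiplied by quantities that depend on the unknown delays. The idea
of such linear probing comes from the work of Miller and coauthors
\cite{gaudette,miller}, where it serves to approximate a desired control law.
Exact convergence with several paths requires infinitely many multiplications
in a bounded time. We perform them in parallel on different carrier
frequencies, and we remove the unknown phases of the carriers by identities
between power sums.

Section~\ref{sec2} treats unknown delay distributions and contains the lower
bounds. Section~\ref{sec3} deals with known weights. Two examples are
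discussed in Section~\ref{sec4}, and Section~\ref{sec5} lists what remains
open.

\textbf{Notation} $\mathbb{N}=\{1,2,\ldots\}$, $\ii$ is the imaginary unit,
and $|\cdot|$ is the Euclidean or the induced norm. Smooth means
$\mathbf{C}^\infty$. The unit mass at $s$ is $\delta_s$, and
$\mu(f)=\int f(s)\dd\mu(s)$. A sequence indexed by $\alpha\in\mathbb{N}$ is
\emph{rapidly decreasing} if it is $O(\alpha^{-r})$ for every $r$. A sequence
of smooth functions is \emph{tempered} if, for each $r\geq0$, the supremum
norm of the $r$-th derivative is bounded by a polynomial in $\alpha$. We
denote by $\nu$ the least positive integer with $A^\nu=0$, and set
$\nu=\infty$ if $A$ is not nilpotent.

\section{\label{sec2}Fixed-Time Control under Unknown Delay Distributions}

\subsection{Systems with Multipath Measurements}

Let $J=[\tau_m,\tau_M]$ with $0\leq\tau_m<\tau_M$. For $t\geq0$, consider
\begin{equation}
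\left\{
\begin{aligned}
\dot x(t)&=Ax(t)+B(u(t)+w_1(t)),\\
y(t)&=\int_J Cx(t-s)\dd\mu(s)+w_2(t),
\end{aligned}\right.\label{sys}
\end{equation}
where $x(t)\in\mathbb{R}^n$, $u(t)\in\mathbb{R}^m$, $y(t)\in\mathbb{R}^p$,
and $\mu$ is an unknown probability measure on $J$. The initial function on
$[-\tau_M,0]$ is continuous and otherwise arbitrary. The disturbances are
piecewise continuous with $|w_1(t)|+|w_2(t)|\leq w_\infty$.

\begin{assumption}
\label{as1}$(A,B)$ is controllable and $(A,C)$ is observable.
\end{assumption}

Let $\cP$ be the set of all probability measures on $J$, and let $\cP_2$
consist of those supported on at most two points. For known weights
$a=(a_1,\ldots,a_k)$, always positive and with sum one, put
\[
\cP(a)=\Big\{\sum_{j=1}^k a_j\delta_{\tau_j}:\ \tau\in J^k\Big\}.
\]
The single unknown delay of \cite{zfw,zf1,zf2} corresponds to $k=1$.

\begin{definition}
A \emph{linear controller} is a linear map $u=\mathcal{K}y$ from continuous
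to locally integrable functions on $[0,\infty)$ such that $y=0$ on $[0,t]$
implies $u=0$ a.e.\ on $[0,t]$. It \emph{settles} $\cM\subset\cP$ in time
$T>0$ if, for $w_\infty=0$, every $\mu\in\cM$ and every initial function, the
closed-loop system has a solution, and all solutions vanish for $t\geq T$.
The infimum of such $T$ over all linear controllers is $T^*(\cM)$, with
$\inf\emptyset=\infty$.
\end{definition}

\begin{definition}
The closed-loop system is \emph{fixed-time ISS on $\cM$ within time $T$} if
its solutions exist, are unique, and satisfy
\begin{equation}
\begin{aligned}
|x(t)|&\leq c\,(|x(0)|+w_\infty),&& t\geq0,\\
|x(t)|&\leq c\,w_\infty,&& t\geq T,
\end{aligned}\label{iss}
\end{equation}
with one constant $c$ for all $\mu\in\cM$, initial functions and
disturbances.
\end{definition}

Denote
\[
H=H(\mu)=\int_J\ee^{-As}\dd\mu(s).
\]
The free motion $\ee^{At}x_0$ produces the measurement $C\ee^{At}Hx_0$.

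For an open interval $I$, choose a smooth function $S_I\geq0$,
$S_I\not\equiv0$, with compact support in $I$. As in \cite{zhou22}, put
\begin{align*}
W_I&=\int_I S_I(s)\ee^{-As}BB^{\mathrm T}\ee^{-A^{\mathrm T}s}\dd s,\\
U_I(t)&=-S_I(t)B^{\mathrm T}\ee^{-A^{\mathrm T}t}W_I^{-1}.
\end{align*}
Controllability gives $W_I>0$, and
\begin{equation}
\int_I\ee^{-At}BU_I(t)\dd t=-I_n.\label{steer}
\end{equation}

\subsection{Systems with Nilpotent Matrices}

We first note that the argument of \cite{zfw,zf1,zf2} applies to every
$\mu\in\cP$ and allows cycles that are only slightly longer than $\tau_M$.
Let $\nu<\infty$ and $T>\nu\tau_M$. Write $T_0=T/\nu=\tau_M+3\varepsilon$ and
$I=(T_0-\varepsilon,T_0)$. By observability, the matrix
$O=\operatorname{col}_{i=0}^{n-1}\{C\ee^{-Aih}\}$ has a left inverse $O^+$
for all small $h>0$ (see \cite[Lemma 2]{zf2}). Fix such an $h$ with
$(n-1)h\leq\varepsilon$.

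\begin{theorem}
\label{th1}Let Assumption~\ref{as1} hold, $\nu<\infty$ and $T>\nu\tau_M$.
With $\vartheta=t-T_0\lfloor t/T_0\rfloor$, the static output feedback
\begin{equation}
u(t)=U_I(\vartheta)\ee^{-A(\vartheta-\varepsilon)}O^+
\operatorname{col}_{i=0}^{n-1}\{y(t-\varepsilon-ih)\}\label{u1}
\end{equation}
makes system (\ref{sys}) fixed-time ISS on $\cP$ within time $T$.
\end{theorem}

\begin{proof}
For $\vartheta\in I$ and $s\in J$, we have
$\vartheta-\varepsilon-ih-s\in[0,T_0-\varepsilon]$. Thus (\ref{u1}) involves
only states from the part of the current cycle on which $u=0$. For
$w_\infty=0$ and $l=\lfloor t/T_0\rfloor$, this gives
$u(t)=U_I(\vartheta)Hx(lT_0)$. In general, (\ref{steer}) yields
\[
x((l+1)T_0)=\Delta x(lT_0)+\pi_l,\quad \Delta=\ee^{AT_0}(I_n-H).
\]
Here $|\Delta|\leq c_1$, $|\pi_l|\leq c_1w_\infty$, and
$|x(t)|\leq c_1(|x(lT_0)|+w_\infty)$ during the cycle, with $c_1$ independent
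of $\mu$. Since $\mu$ has mass one, $\Delta$ is a polynomial in $A$ without a
constant term. Hence $\Delta^\nu=0$, and (\ref{iss}) follows.
\end{proof}

\subsection{Lower Bounds on the Settling Time}

In a given time, a signal can pass through a long delay only a limited number
of times. The next lemma turns this into a bound on the degree of a
polynomial. For $\eta>0$ and $b\in\mathbb{R}^k$, put $s_j=\tau_M-j\eta$ and
\[
\mu_b=\delta_{s_0}+\sum_{j=1}^k b_j(\delta_{s_j}-\delta_{s_0}).
\]

\begin{lemma}
\label{lem1}Let a linear controller settle $\cM\subset\cP$ in time
$T=(d+1)\theta$, where $d\geq0$ is an integer and
$s_k>\max\{\theta,\tau_m\}$. Then there is a matrix polynomial $P(b)$ of
degree less than $d$ (with $P=0$ if $d=0$) such that $P(b)H(\mu_b)=I_n$
whenever $\mu_b\in\cM$.
\end{lemma}

\begin{proof}
Fix a continuous function $\rho$ with $\rho=0$ on $[0,\theta]$ and $\rho=1$
on $[s_k,\infty)$. Let $\mu_b\in\cM$, $x_0\in\mathbb{R}^n$ and
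$v=H(\mu_b)x_0$. We first extend $\xi(t)=\ee^{At}x_0$, $t\geq0$, to negative
times so that
\begin{equation}
\int_J\xi(t-s)\dd\mu_b(s)=\rho(t)\ee^{At}v,\quad t\geq0.\label{mask}
\end{equation}
Let $s_*$ be the largest point of the support of $\mu_b$. For $t\geq s_*$,
(\ref{mask}) already holds. For $0\leq t<s_*$, it expresses $\xi(t-s_*)$
through values of $\xi$ at times that are later by at least $\eta$. It
therefore defines $\xi$ on $[-s_*,0)$, backwards in steps of length $\eta$.
The extension is continuous, because the same formula is valid for all
$t\geq0$. Extend $\xi$ by a constant to $[-\tau_M,-s_*]$ and take it as the
initial function.

Let $(\mathcal{G}u)(t)=\int_0^t\ee^{A(t-s)}Bu(s)\dd s$ for $t\geq0$, and
$(\mathcal{G}u)(t)=0$ for $t<0$. Then $x=\xi+z$ with $z=\mathcal{G}u$, and
(\ref{mask}) gives $z=z_0+\mathcal{N}_bz$, where
\begin{align*}
z_0&=\mathcal{GK}\big(\rho(\cdot)C\ee^{A\cdot}v\big),\\
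\mathcal{N}_bz&=\mathcal{GK}\Big(\int_JCz(\cdot-s)\dd\mu_b(s)\Big).
\end{align*}
The map $v\mapsto z_0$ is linear and independent of $b$, and the linear
operator $\mathcal{N}_b$ is affine in $b$. If a function vanishes up to time
$t\geq0$, then its image under $\mathcal{N}_b$ vanishes up to time
$t+\theta$. Since $z_0$ vanishes up to time $\theta$, so does $z$. Hence
$\mathcal{N}_b^dz$ vanishes up to time $T$, and
\[
z(T)=\sum_{i=0}^{d-1}(\mathcal{N}_b^iz_0)(T)=Q(b)v
\]
with a matrix polynomial $Q$ of degree less than $d$. Now $x(T)=0$ reads
$\ee^{AT}x_0+Q(b)H(\mu_b)x_0=0$. Since $x_0$ is arbitrary, we can take
$P=-\ee^{-AT}Q$.
\end{proof}

Let $k_1\geq k_2\geq\cdots$ be the multiplicities of the different values
among $a_1,\ldots,a_k$, and define
\[
d(a)=k_1+2k_2+3k_3+\cdots.
\]
Thus $d(a)=k$ for equal weights, and $d(a)=k(k+1)/2$ for pairwise different
weights.

\begin{theorem}
\label{th2}For system (\ref{sys}) and all weights $a$,
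\begin{align}
T^*(\cP_2)&\geq\nu\tau_M,\label{low1}\\
T^*(\cP(a))&\geq\min\{\nu,d(a)+1\}\,\tau_M.\label{low2}
\end{align}
\end{theorem}

\begin{proof}
Let $\cM$ be $\cP_2$ or $\cP(a)$. Let $d\geq0$ satisfy $A^d\neq0$, and also
$d\leq d(a)$ in the second case. It suffices to exclude settling times
$T<(d+1)\tau_M$.

Put $\ell(b)=\sum_j jb_j$. We construct below a finite linear combination
$\Lambda$ of point evaluations, independent of $\eta$, such that
\begin{itemize}
\item[(i)] $\mu_b\in\cM$ at each of its points $b$, for all small $\eta$;
\item[(ii)] $\Lambda$ annihilates all polynomials of degree less than $d$;
\item[(iii)] $\Lambda(\ell^d)\neq0$.
\end{itemize}
We have $H(\mu_b)=\ee^{-A\tau_M}(I_n+E(b))$, where
\[
E(b)=\sum_jb_j(\ee^{j\eta A}-I_n)=\eta\ell(b)A+O(\eta^2)
\]
is linear in $b$. If $T<(d+1)\tau_M$, then Lemma~\ref{lem1} applies for all
small $\eta$. Together with (i), (ii) and the Neumann series, it gives
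\begin{align*}
0&=\Lambda\big((I_n+E)^{-1}\big)=\sum_{i\geq d}(-1)^i\Lambda(E^i)\\
&=(-\eta)^d\Lambda(\ell^d)A^d+O(\eta^{d+1}).
\end{align*}
For small $\eta$, this contradicts (iii).

For $\cP_2$, take $b$ scalar, and let $\Lambda$ be the $d$-th forward
difference at zero with step $1/(d+1)$.

For $\cP(a)$, split $\{1,\ldots,k\}$ into groups $G_1,\ldots,G_{k_1}$, where
$G_c$ contains one path of each weight that occurs at least $c$ times. The
weights within a group are different. The group sizes $g_c$ satisfy
$\sum_c g_c(g_c+1)/2=d(a)$. Define
\begin{align*}
\Lambda_0(P)=\sum_{\sigma}\sum_{\beta\in\{0,1\}^k}
&\operatorname{sgn}(\sigma)(-1)^{k-\beta_1-\cdots-\beta_k}\\
&\times P(\beta_1a_{\sigma(1)},\ldots,\beta_ka_{\sigma(k)}),
\end{align*}
where $\sigma$ runs over the permutations that preserve every group. Its
points satisfy (i): path $\sigma(j)$ has delay $s_j$ if $\beta_j=1$, and
delay $s_0$ otherwise.

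On a monomial $b_1^{r_1}\cdots b_k^{r_k}$, the value of $\Lambda_0$ is zero
if some $r_j=0$, and is $\prod_c\det(a_i^{r_j})_{i,j\in G_c}$ otherwise. A
nonzero value thus requires positive exponents that are different within each
group. The degree is then at least $d(a)$, with equality only if the
exponents in each $G_c$ are a permutation of $1,\ldots,g_c$. The multinomial
formula now gives
\[
\Lambda_0(\ell^{d(a)})=d(a)!\prod_c
\frac{\det(a_i^r)\det(i^r)}{1!\,2!\cdots g_c!},
\]
where $i\in G_c$ and $r=1,\ldots,g_c$ in both determinants. These are nonzero
multiples of Vandermonde determinants with different nodes. Therefore
$\Lambda(P)=\Lambda_0(\ell^{d(a)-d}P)$ satisfies (i)--(iii).
\end{proof}

Theorems~\ref{th1} and \ref{th2} solve the problem with unknown weights.

\begin{corollary}
\label{cor1}Let Assumption~\ref{as1} hold and $\cP_2\subset\cM\subset\cP$.
Some linear controller settles $\cM$ in a finite time if and only if $A$ is
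nilpotent. In that case, $T^*(\cM)=\nu\tau_M$.
\end{corollary}

\begin{remark}
The obstruction persists if $A$ is Hurwitz and $J$ is arbitrarily short. It
also persists if only the free motions $\ee^{At}x_0$ are admitted as initial
functions. In that case, the proof of Lemma~\ref{lem1} works with
$\rho\equiv1$ and $T=d\theta$, so (\ref{low1}) and (\ref{low2}) hold with
their right-hand sides reduced by $\tau_M$. We do not claim the lower bounds
under the convention of \cite{zf1} that the delayed state is replaced by zero
before the initial time. All our positive results cover this convention,
since the controllers do not use $y$ on $[0,\tau_M]$.
\end{remark}

\section{\label{sec3}Fixed-Time Output Feedback ISS in the Presence of Known
Weights}

In this section $A$ need not be nilpotent. We use the following condition.

\begin{assumption}
\label{as2}$H(\mu)$ is invertible for all $\mu\in\cP(a)$.
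\end{assumption}

\begin{remark}
\label{rem2}Assumption~\ref{as2} is necessary for $T^*(\cP(a))<\infty$.
Indeed, if $Hx_0=0$, then $x=\ee^{At}x_0$, $y=0$, $u=0$ is a closed-loop
solution. The eigenvalues of $H$ are $\mu(\ee^{-\lambda s})$, where $\lambda$
runs over the eigenvalues of $A$. Hence the assumption holds if
$|\operatorname{Im}\lambda|(\tau_M-\tau_m)<\pi$ for all these $\lambda$,
because each integrand then stays in an open half-plane bounded by a line
through the origin. In particular, it always holds for a real spectrum.
\end{remark}

We consider $T$-periodic controllers with a distributed artificial delay,
\begin{equation}
u(t)=\int_{lT}^tK(t-lT,s-lT)y(s)\dd s,\quad l=\lfloor t/T\rfloor,\label{u2}
\end{equation}
where $K$ is a real smooth matrix function with compact support in
$\{(t,s):\tau_M<s<t<T\}$.

\subsection{Multiplication by Means of Echoes}

If the plant output contains $\zeta\ee^{-\ii\omega t}$, then the measurement
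contains $\zeta\mu(\ee^{\ii\omega s})\ee^{-\ii\omega t}$. Thus one pass
through the delay multiplies $\zeta$ by a Fourier coefficient of $\mu$, and
this operation is linear in $\zeta$. The following definition describes
countably many computations, indexed by $\alpha$, that need $D$ passes and
can be moved to any carrier frequency $\Omega$.

\begin{definition}
\label{def3}A family of functions $F_{\alpha,\Omega}:\cM\to\mathbb{C}$,
$\alpha\in\mathbb{N}$, $\Omega>0$, has \emph{depth} $D$ if
$F_{\alpha,\Omega}=z_D$, where $z_0=1$,
\begin{align}
z_r&=\sum_{i=0}^{r-1}z_i\Big(c_{ri0}+\sum_{j=1}^Nc_{rij}\,
\mu(g_{\alpha ij})\Big),\label{rec}\\
g_{\alpha ij}(s)&=\ee^{\ii\sigma_ij\Omega s}
\sum_{\omega\in\Sigma_{\alpha ij}}\ee^{\ii\omega s}.\label{g}
\end{align}
The integer $N\geq1$, the constants $c_{rij}$ and the signs $\sigma_i=\pm1$
are independent of $\alpha$, $\Omega$ and $\mu$. Each $\Sigma_{\alpha ij}$ is
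a fixed list of at most $N$ numbers in $[-N\alpha,N\alpha]$, with repetitions
allowed.
\end{definition}

The product of families of depths $D$ and $D'$ has depth $D+D'$: start the
second recursion from $z_D$ instead of $1$. A linear combination with
constant coefficients has depth $D+D'+2$: set $z_{D+1}=z_0$, run the second
recursion, and combine the results. Hence any fixed polynomial in families of
finite depth has finite depth.

We next show that one pass can serve all $\alpha$ at once, with an
arbitrarily short reading window. The filters are infinite convolutions, a
classical device of Fourier analysis \cite{ingham}.

\begin{lemma}
\label{lem2}Given $N$ and $\varepsilon>0$, there are carriers
$\Omega_\alpha>0$ with the following property. Let $g_{\alpha j}$,
$1\leq j\leq N$, be of the form (\ref{g}), with $\Omega=\Omega_\alpha$, lists
$\Sigma_{\alpha j}$ and a common sign $\sigma$. Then there are tempered
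sequences $P_\alpha$ and $L_{\alpha j}$, with $L_{\alpha j}$ supported in
$(0,\varepsilon)$, such that for every rapidly decreasing complex sequence
$\zeta_\alpha$ the function
$P=2\operatorname{Re}\sum_\alpha\zeta_\alpha P_\alpha$ satisfies
\begin{equation}
\int_0^\varepsilon L_{\alpha j}(t)\int_JP(t-s)\dd\mu(s)\dd t
=\zeta_\alpha\,\mu(g_{\alpha j})\label{read}
\end{equation}
for all $\alpha$, $j$ and $\mu\in\cP$.
\end{lemma}

\begin{proof}
Put $\varepsilon_0=\min\{\varepsilon,1/N\}$ and
$\Gamma=16\pi N^2/\varepsilon_0$. Choose successively
$\Omega_\alpha\in[\Gamma\alpha^2,3N^2\Gamma\alpha^3]$ such that
\[
|j\Omega_\alpha-j'\Omega_{\alpha'}|\geq\Gamma\alpha^2,\quad
\alpha'<\alpha,\quad 1\leq j,j'\leq N.
\]
This is possible, since the excluded values have measure less than
$2N^2\Gamma\alpha^3$. Any two of the numbers $\pm j\Omega_\alpha$ and
$\pm j'\Omega_{\alpha'}$ with different indices or signs are then at least
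$\Gamma\max\{\alpha,\alpha'\}^2$ apart.

Fix $(\alpha,j)$ and put $\bar\omega=\sigma j\Omega_\alpha$. List as
\emph{foreign} the frequencies of all $g_{\alpha'j'}$ with
$(\alpha',j')\neq(\alpha,j)$, and the negatives of the frequencies of all
$g_{\alpha'j'}$. Each $\alpha'$ contributes at most $2N^2$ foreign
frequencies $\omega'$. Since $\Gamma\geq2N$, they satisfy
$|\omega'-\bar\omega|\geq\Gamma\max\{\alpha,\alpha'\}^2/2$. From
$\sum_{\alpha'}\max\{\alpha,\alpha'\}^{-2}\leq2/\alpha$, we obtain
\[
\sum_{\omega'}\frac{\pi}{|\omega'-\bar\omega|}
\leq\frac{8\pi N^2}{\Gamma\alpha}=\frac{\varepsilon_0}{2\alpha}=:h_\alpha.
\]
Hence the infinite convolution of the measures
$(\delta_0+\delta_{\pi/|\omega'-\bar\omega|})/2$ is a probability measure on
$[0,h_\alpha]$. Convolve it with $\psi(t/h_\alpha)/h_\alpha$, where $\psi$ is
a fixed smooth probability density with compact support in $(0,1)$. The
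resulting densities $\psi_{\alpha j}$ are tempered and supported in
$(0,\varepsilon_0/\alpha)$.

Let $\hat\psi_{\alpha j}(\omega)=\int\psi_{\alpha j}(t)\ee^{-\ii\omega t}\dd t$.
For each foreign $\omega'$, the corresponding factor gives
$\hat\psi_{\alpha j}(\omega'-\bar\omega)=0$. For $|\omega|\leq N\alpha$, we
have $|\omega t|\leq1$ on the support, so that
$\operatorname{Re}\hat\psi_{\alpha j}(\omega)\geq\cos1$. Define
\begin{align*}
L_{\alpha j}(t)&=\psi_{\alpha j}(t)\ee^{\ii\sigma j\Omega_\alpha t},\\
P_\alpha(t)&=\sum_{j=1}^N\sum_{\omega\in\Sigma_{\alpha j}}
\frac{\ee^{-\ii(\sigma j\Omega_\alpha+\omega)t}}{\hat\psi_{\alpha j}(\omega)}.
\end{align*}
These sequences are tempered, because $\Omega_\alpha=O(\alpha^3)$. The series
for $P$ converges uniformly and can be integrated termwise in (\ref{read}).
All foreign terms, including the complex conjugate ones, give zero. The
remaining terms give $\zeta_\alpha\mu(g_{\alpha j})$.
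\end{proof}

We can now convert an expansion of $H^{-1}$ into a controller. Each probing
signal is started $\tau_M$ before it is read, as with the cyclic prefix in
multicarrier transmission \cite{peled}.

\begin{lemma}
\label{lem3}Let Assumption~\ref{as1} hold and $\cM\subset\cP$. Suppose that
\begin{equation}
H(\mu)^{-1}=\sum_{\alpha\in\mathbb{N}}M_\alpha F_\alpha(\mu),\quad
\mu\in\cM,\label{exp}
\end{equation}
where the complex matrices $M_\alpha$ are rapidly decreasing, and the family
$F_\alpha$ has depth $D$ and does not depend on $\Omega$. Then, for every
$T>(D+1)\tau_M$, some controller (\ref{u2}) makes system (\ref{sys})
fixed-time ISS on $\cM$ within time $T$.
\end{lemma}

\begin{proof}
Write $T=(D+1)\tau_M+(3D+2)\varepsilon$ and
$t_i=\tau_M+\varepsilon+i(\tau_M+3\varepsilon)$, so that $t_D=T-\varepsilon$.
We first describe the controller on $[0,T]$ for $w_\infty=0$. Let $v=Hx(0)$.
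Splitting each $M_\alpha$ into columns and renumbering, we have
\[
x(0)=\sum_\alpha m_\alpha F_\alpha(\mu)v_\alpha,
\]
where each $v_\alpha$ is an entry of $v$, the vectors
$m_\alpha\in\mathbb{C}^n$ are rapidly decreasing, and the depth is unchanged.
Let $z_{\alpha r}$ be given by (\ref{rec}) with the carriers of
Lemma~\ref{lem2}. The sequence
$\gamma_\alpha=(|m_\alpha|+\ee^{-\alpha})^{1/(D+1)}$ is rapidly decreasing.
Put $Z_{\alpha r}=\gamma_\alpha^rz_{\alpha r}v_\alpha$ and
\[
R_{\alpha i0}=\gamma_\alpha Z_{\alpha i},\qquad
R_{\alpha ij}=\gamma_\alpha Z_{\alpha i}\,\mu(g_{\alpha ij}),\quad j\geq1.
\]
Then $Z_{\alpha0}=v_\alpha$, and
\begin{align}
Z_{\alpha r}&=\sum_{i=0}^{r-1}\sum_{j=0}^N
c_{rij}\gamma_\alpha^{r-i-1}R_{\alpha ij},\label{Z}\\
x(0)&=\operatorname{Re}\sum_\alpha\gamma_\alpha^{-D}m_\alpha Z_{\alpha D}.
\label{x0}
\end{align}

\emph{Step 1: waiting.} Set $u=0$ on $[0,t_0]$. On $I_0=(\tau_M,t_0)$, we
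have $y(t)=C\ee^{At}v$. Therefore,
\[
v=W_{\mathrm o}^{-1}\int_{I_0}S_{I_0}(t)\ee^{A^{\mathrm T}t}C^{\mathrm T}y(t)\dd t,
\]
where
$W_{\mathrm o}=\int S_{I_0}(t)\ee^{A^{\mathrm T}t}C^{\mathrm T}C\ee^{At}\dd t>0$
by observability.

\emph{Step 2: probing.} By Assumption~\ref{as1}, there are a row $C_*$ of $C$
and a column $B_*$ of $B$ with
$G(\lambda)=C_*(\lambda I_n-A)^{-1}B_*\not\equiv0$. Let $y_*$ be the entry of
$y$ that corresponds to $C_*$. The function $1/G$ is a polynomial plus a
strictly proper rational function. It therefore acts causally on any smooth
function $\Pi$ that vanishes for $t\leq t_0$, by differentiation and by
convolution with a smooth kernel. Feed the result to the input that
corresponds to $B_*$, after multiplying it by a smooth cutoff that equals one
on $[0,t_D]$ and zero near $T$. This input $u_{\mathrm p}$ gives
\begin{equation}
C_*x(t)=C_*\ee^{At}x(0)+\Pi(t),\quad0\leq t\leq t_D.\label{track}
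\end{equation}

We set $\Pi=0$ outside $[t_0,t_D]$ and define it successively on
$[t_i,t_{i+1}]$, $i=0,\ldots,D-1$. Assume that all $Z_{\alpha i}$ are known
at time $t_i$. Let $P$ and $L_{\alpha j}$ be given by Lemma~\ref{lem2} for
the functions $g_{\alpha ij}$ and $\zeta_\alpha=\gamma_\alpha Z_{\alpha i}$.
With $t_i'=t_i+\varepsilon+\tau_M$, put
\[
\Pi(t)=\chi(t-t_i)P(t-t_i'),\quad t\in[t_i,t_{i+1}].
\]
Here $\chi$ is smooth, has compact support in $(0,\tau_M+3\varepsilon)$, and
equals one on $[\varepsilon,\tau_M+2\varepsilon]$. By (\ref{track}), for
$t\in[0,\varepsilon]$,
\[
y_*(t_i'+t)-C_*\ee^{A(t_i'+t)}v=\int_JP(t-s)\dd\mu(s).
\]
By (\ref{read}), the integral of the left-hand side against $L_{\alpha j}$ is
$R_{\alpha ij}$. Thus (\ref{Z}) provides all $Z_{\alpha,i+1}$ at time
$t_i'+\varepsilon<t_{i+1}$.

\emph{Step 3: acting.} At time $t_D$, the controller knows $x(0)$ from
(\ref{x0}), and it knows $u_{\mathrm p}$ on the whole of $[0,T]$. With
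$I=(t_D,T)$, apply
\[
u(t)=u_{\mathrm p}(t)+U_I(t)\Big(x(0)+\int_0^T\ee^{-As}Bu_{\mathrm p}(s)\dd s\Big).
\]
Then (\ref{steer}) gives $x(T)=0$.

\emph{Step 4: the kernel.} The operations of Steps 1--3, with $x(0)$ replaced
by the right-hand side of (\ref{x0}), are linear in $y$ and do not involve
$\mu$. Apply them to an arbitrary $y$. By induction on $r$, each
$Z_{\alpha r}$ is the integral of $y$ against a tempered sequence of kernels.
These kernels are supported in a fixed compact subset of $(\tau_M,t_r)$. Sums
over $\alpha$ occur only in $P$ and in (\ref{x0}), and their coefficients are
bounded by $\gamma_\alpha$. Hence the resulting series of kernels converge
uniformly with all derivatives. The controller thus has the form (\ref{u2}),
and we repeat it periodically.

\emph{Step 5: ISS.} On $[lT,(l+1)T]$, the controller reads $y$ only after
time $lT+\tau_M$. The closed-loop system on this interval is therefore a
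linear Volterra equation driven by $x(lT)$ and the disturbances. It has a
unique solution, and Gronwall's inequality gives
$|x(t)|\leq c_1(|x(lT)|+w_\infty)$, with $c_1$ independent of $\mu$ and $l$.
By Step 3 and superposition, $x((l+1)T)$ does not depend on $x(lT)$. Hence
$|x((l+1)T)|\leq c_1w_\infty$, and (\ref{iss}) follows.
\end{proof}

\subsection{Rational Weights}

For rational weights, an expansion (\ref{exp}) of small depth follows from
Newton's identities.

\begin{theorem}
\label{th3}Let Assumptions \ref{as1}--\ref{as2} hold, and let
$q\in\mathbb{N}$ be such that all $qa_j$ are integers. Then, for every
$T>(2q+1)\tau_M$, some controller (\ref{u2}) makes system (\ref{sys})
fixed-time ISS on $\cP(a)$ within time $T$.
\end{theorem}

\begin{proof}
Every $\mu\in\cP(a)$ can be written as $q^{-1}\sum_{j=1}^q\delta_{\tau_j}$.
The vectors $\tau\in J^q$ that arise in this way form a compact set
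$\mathcal{T}$, which is invariant under permutations of the coordinates. By
Assumption~\ref{as2}, $q^{-1}\sum_j\ee^{-A\tau_j}$ is invertible in a
neighborhood of $\mathcal{T}$. Multiply its inverse by a smooth cutoff that
equals one on $\mathcal{T}$, and expand the product in a Fourier series on a
large cube. This gives
\begin{equation}
H^{-1}=\sum_{\omega\in\omega_0\mathbb{Z}^q}\Phi_\omega
\prod_{j=1}^q\ee^{\ii\omega_j\tau_j},\quad\tau\in\mathcal{T},\label{four}
\end{equation}
where $\omega_0>0$ and $\Phi_\omega=O(|\omega|^{-r})$ for every $r$.

The left-hand side is symmetric in $\tau$, so we may average (\ref{four})
over all permutations $\sigma$ of the coordinates. Ryser's
inclusion--exclusion formula \cite{ryser} states that
\[
\sum_\sigma\prod_{j=1}^q\ee^{\ii\omega_{\sigma(j)}\tau_j}
=\sum_{X\subset\{1,\ldots,q\}}(-1)^{q-\#X}\prod_{j=1}^qf_{\omega,X}(\tau_j),
\]
where $f_{\omega,X}(s)=\sum_{i\in X}\ee^{\ii\omega_is}$. Number the pairs
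$(\omega,X)$ by $\alpha\in\mathbb{N}$ in the order of nondecreasing
$|\omega|$. Then $|\omega|\leq c\alpha$ and $\alpha\leq c(1+|\omega|)^q$ for
some $c$. We obtain (\ref{exp}) with rapidly decreasing $M_\alpha$ and
$F_\alpha=\prod_jf_\alpha(\tau_j)$.

For every $\Omega$, we have
\begin{equation}
F_\alpha=\prod_{j=1}^q\big(f_\alpha(\tau_j)\ee^{\ii\Omega\tau_j}\big)\cdot
\prod_{j=1}^q\ee^{-\ii\Omega\tau_j}.\label{split}
\end{equation}
For any function $f$, the elementary symmetric polynomials $z_r$ of
$f(\tau_1),\ldots,f(\tau_q)$ obey Newton's identities
\[
z_0=1,\qquad z_r=\frac qr\sum_{j=1}^r(-1)^{j-1}z_{r-j}\,\mu(f^j),
\]
and $z_q=\prod_jf(\tau_j)$. Take $f(s)=f_\alpha(s)\ee^{\ii\Omega s}$. For
$j\leq q$, the power $f^j$ equals $\ee^{\ii j\Omega s}$ times a sum of at
most $q^q$ exponentials with frequencies bounded by $qc\alpha$. Hence the
first factor in (\ref{split}) has depth $q$. Taking
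$f(s)=\ee^{-\ii\Omega s}$ shows the same for the second factor. Thus
$F_\alpha$ has depth $2q$, and Lemma~\ref{lem3} applies.
\end{proof}

Theorems~\ref{th1}--\ref{th3} lead to the following two-sided estimate.

\begin{corollary}
\label{cor2}Under the conditions of Theorem~\ref{th3},
\[
\min\{\nu,d(a)+1\}\leq\frac{T^*(\cP(a))}{\tau_M}\leq\min\{\nu,2q+1\}.
\]
One can take $q=d(a)=k$ for equal weights, and $q=d(a)=k(k+1)/2$ for weights
proportional to $1,\ldots,k$.
\end{corollary}

\subsection{Arbitrary Weights}

For irrational weights, Newton's identities are not available. Call a scalar
or matrix function on $\cP$ a \emph{smooth polynomial of order $r$} if it has
the form
\begin{equation}
\int_{J^r}\Phi(s_1,\ldots,s_r)\dd\mu(s_1)\cdots\dd\mu(s_r)\label{poly}
\end{equation}
with $\Phi$ smooth on $\mathbb{R}^r$. Constants and $H$ are smooth
polynomials. Since $\mu$ has mass one, so are sums and products of smooth
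polynomials.

\begin{lemma}
\label{lem4}Under Assumption~\ref{as2}, $H^{-1}$ coincides on $\cP(a)$ with a
smooth polynomial whose order depends only on $a$.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=1$, $H^{-1}=\mu(\ee^{As})$. Let $k\geq2$, and
regard functions on $\cP(a)$ also as functions of $\tau\in J^k$. Merging
paths $i<j$ gives a subset of $\cP(a)$ with $k-1$ paths. By induction, there
is a smooth polynomial $G_{ij}$ such that $I_n-G_{ij}H=0$ whenever
$\tau_i=\tau_j$. Integrating its derivative in the $j$-th variable from
$\tau_i$ to $\tau_j$, we see that $I_n-G_{ij}H$ equals $\tau_j-\tau_i$ times
a smooth function on $J^k$. Therefore,
\[
R:=\prod_{i<j}(I_n-G_{ij}H)=V(\tau)R_1(\tau),
\]
where $V(\tau)=\prod_{i<j}(\tau_j-\tau_i)$ and $R_1$ is smooth.

Different rearrangements of $a$ are not proportional, since their entries
have sum one. Hence there is a product $Q$ of linear forms on $\mathbb{R}^k$
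such that $Q(a)=1$ and $Q(b)=0$ for all rearrangements $b\neq a$. Put
$\kappa=1+\deg Q$. Expanding the product gives $R^\kappa=I_n-GH$ with a
smooth polynomial $G$. Thus $H^{-1}=G+Y$, where
\[
Y(\mu)=R^\kappa H^{-1}=V(\tau)^\kappa Y_1(\tau).
\]
By Assumption~\ref{as2}, $Y_1$ can be taken smooth on $\mathbb{R}^k$.

It remains to treat $Y$. For $s\in\mathbb{R}^k$, put
\[
V_j(s,\mu)=\int_JV(s_1,\ldots,s_{j-1},t,s_{j+1},\ldots,s_k)\dd\mu(t).
\]
If $\mu=\sum_jb_j\delta_{s_j}$, then $V_j(s,\mu)=b_jV(s)$. Consider the
smooth polynomial
\[
\tilde Y(\mu)=\int_{J^k}V(s)Y_1(s)\,Q(V_1,\ldots,V_k)\dd\mu^{\otimes k}(s).
\]
If $\mu\in\cP(a)$ has fewer than $k$ atoms, then $\tilde Y(\mu)=Y(\mu)=0$.
Otherwise, only the orderings $s$ of its $k$ atoms contribute, each with mass
$a_1\cdots a_k$. For such an ordering, $\mu=\sum_jb_j\delta_{s_j}$ with a
rearrangement $b$ of $a$, and the integrand is $V(s)^\kappa Y_1(s)Q(b)$. This
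equals $Y(\mu)$ if $b=a$, and zero otherwise. Consequently,
$\tilde Y=(a_1\cdots a_k)(k_1!\,k_2!\cdots)Y$ on $\cP(a)$. All orders in this
construction depend only on $a$.
\end{proof}

To place the computation on carriers, we use the finite generation of the
algebra of weighted power sums. This fact is known \cite{etingof,sergeev},
and we recall its short proof.

\begin{theorem}
\label{th4}Let Assumption~\ref{as1} hold, and let $a$ be any positive weights
with sum one. Then $T^*(\cP(a))<\infty$ if and only if Assumption~\ref{as2}
holds. In that case, there is an integer $D$, depending only on $a$, such
that for every $T>(D+1)\tau_M$ some controller (\ref{u2}) makes system
(\ref{sys}) fixed-time ISS on $\cP(a)$ within time $T$.
\end{theorem}

\begin{proof}
Necessity was shown in Remark~\ref{rem2}. For sufficiency, represent $H^{-1}$
as in (\ref{poly}) by Lemma~\ref{lem4}. Cut off $\Phi$ outside a neighborhood
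of $J^r$ and expand it in a Fourier series. Numbering the frequencies as in
the proof of Theorem~\ref{th3}, we obtain (\ref{exp}) with
\[
F_\alpha=\prod_{i=1}^r\mu(\ee^{\ii\omega_{\alpha i}s}),\qquad
|\omega_{\alpha i}|\leq c\alpha.
\]
By Lemma~\ref{lem3}, it suffices to show that each factor has a finite depth
that depends only on $a$.

For $\xi\in\mathbb{C}^k$, let $p_l(\xi)=\sum_ja_j\xi_j^l$. The only common
zero of $p_1,\ldots,p_k$ is $\xi=0$. Otherwise, grouping the equal nonzero
coordinates would give a nonsingular Vandermonde system, which forces a sum
of positive weights to vanish. By the Nullstellensatz, the ideal generated by
$p_1,\ldots,p_k$ contains all monomials of some degree. By induction on the
degree, the monomials of smaller degree generate $\mathbb{C}[\xi]$ as a
module over $\mathbb{C}[p_1,\ldots,p_k]$. This ring is Noetherian, so the
submodule generated by all $p_l$ is generated by finitely many of them.
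Hence, for some $N>k$ and some polynomial $\mathcal{Q}$,
\[
p_N=\mathcal{Q}(p_1,\ldots,p_{N-1}).
\]
Substitute
$\xi_j=\ee^{\ii\Omega\tau_j}(1+t\ee^{\ii(\omega-N\Omega)\tau_j})$. At $t=0$,
\[
p_l=\mu(\ee^{\ii l\Omega s}),\qquad
\frac{\mathrm{d}p_l}{\mathrm{d}t}=l\,\mu(\ee^{\ii(\omega-(N-l)\Omega)s}).
\]
Differentiating the identity at $t=0$ therefore expresses
$N\mu(\ee^{\ii\omega s})$ as a fixed polynomial in $\mu(\ee^{\ii j\Omega s})$
and $\mu(\ee^{-\ii j\Omega s}\ee^{\ii\omega s})$, $1\leq j<N$. For
$\omega=\omega_{\alpha i}$, each of these families has depth one. The
observation after Definition~\ref{def3} completes the proof.
\end{proof}

\subsection{Sampled-Data Measurements}

The controllers above evaluate infinitely many functionals of $y$ in each
period. Finitely many samples cannot replace them. Consider
\begin{equation}
u(t)=\sum_{i:\,t_i\leq t}K_i(t)y(t_i),\label{u3}
\end{equation}
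with fixed instants $0\leq t_1<t_2<\cdots$, $t_i\to\infty$, and locally
integrable gains.

\begin{theorem}
\label{th5}If $k\geq2$ and $A$ is not nilpotent, then no controller
(\ref{u3}) settles $\cP(a)$ in a finite time.
\end{theorem}

\begin{proof}
Suppose that (\ref{u3}) settles $\cP(a)$ in time $T$. Fix
$\tau_3,\ldots,\tau_k$. Call a function \emph{separable} if it is a finite
sum of products $f(\tau_1)g(\tau_2)$. Such functions form an algebra. Take
the initial function $\ee^{At}x_0$, and let $Y$ collect the samples with
$t_i\leq T$. Then
\[
Y=\operatorname{col}\{C\ee^{At_i}\}Hx_0+X(\tau)Y,
\]
where $X(\tau)=\sum_ja_jX_0(\tau_j)$ and $X_0(s)$ describes the forced
response seen through a single delay $s$. By causality, $X(\tau)$ is strictly
block lower triangular. Thus $(I-X(\tau))^{-1}$ is a polynomial in $X(\tau)$
and has separable entries. It follows that
$0=x(T)=\ee^{AT}x_0+Q(\tau)Hx_0$, where $Q$ has separable entries. Hence $H$
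is invertible, and $H^{-1}$ has separable entries.

Apply $H^{-1}$ to an eigenvector of $A$ with eigenvalue $\lambda\neq0$. We
find that
\[
\big(a_1\ee^{-\lambda\tau_1}+a_2\ee^{-\lambda\tau_2}+c\big)^{-1},\qquad
c=\sum_{j\geq3}a_j\ee^{-\lambda\tau_j},
\]
is separable. Its matrices of values on finite grids in $J^2$ therefore have
bounded rank. However, $\ee^{-\lambda s}$ takes infinitely many values on
$J$. These matrices thus include arbitrarily large square Cauchy matrices
$(1/(\xi_i+\zeta_j))$ with different $\xi_i$ and different $\zeta_j$. Such
matrices are nonsingular, which is a contradiction.
\end{proof}

\begin{remark}
The same argument excludes every act-and-wait design with cycle maps
$\ee^{AT_0}+G_lH$, where the matrices $G_l$ do not depend on $\mu$. Indeed, a
product of $L$ such maps equals $\ee^{ALT_0}+QH$ with $Q$ polynomial in the
entries of $H$. For $k\geq2$, nilpotency is thus necessary for the controller
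structure of \cite{zfw,zf1}, whatever the gains.
\end{remark}

\begin{remark}
The growth in Theorem~\ref{th2} is a consequence of linearity. In Step 2 of
Lemma~\ref{lem3}, take instead $\Pi(t)=|v|\psi(t-t_0)$, where $\psi$ is
smooth, is supported in $(0,\varepsilon)$, and has an invertible
$\Psi=\int\ee^{-At}\psi(t)\dd t$. Then
\[
\int_0^{\tau_M+\varepsilon}\ee^{-At}
\big(y_*(t_0+t)-C_*\ee^{A(t_0+t)}v\big)\dd t=|v|H\Psi.
\]
This identifies $H$ when $v\neq0$. Whenever $H$ is invertible, a nonlinear
controller can therefore bring the undisturbed system to zero in any time
$T>2\tau_M$. We make no ISS claim for this controller.
\end{remark}

\section{\label{sec4}Examples}

We evaluate the bounds for two plants considered in \cite{zf1}.

\subsection{Chain of Three Integrators}

Here $\nu=3$. With $m_i=\mu(s^i)$, we have
\[
H^{-1}=I_3+m_1A+(m_1^2-m_2/2)A^2.
\]
For a single delay, $m_1^2=m_2$, and $H^{-1}$ is linear in $\mu$. This fails
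for two paths. By Theorems~\ref{th1} and \ref{th2}, the infimal settling time
is exactly $3\tau_M$, both on $\cP$ and on every $\cP(a)$ with $k\geq2$. For
comparison, the bound $3nh$ of \cite{zf1} for a single delay exceeds
$9\tau_M$.

\subsection{Spacecraft Rendezvous}

The Clohessy--Wiltshire equations with position measurements satisfy
Assumption~\ref{as1}. Their eigenvalues are $0$ and
$\pm\ii\omega_{\mathrm o}$, where
$\omega_{\mathrm o}=7.2722\times10^{-5}\,\mathrm{rad/s}$. Hence $\nu=\infty$,
and the unknown-delay results of \cite{zfw,zf1,zf2} do not give exact
convergence. By Remark~\ref{rem2}, Assumption~\ref{as2} holds for all weights
if $\tau_M-\tau_m<\pi/\omega_{\mathrm o}$, which is about $12$ hours.
Corollaries~\ref{cor1} and \ref{cor2} then give the following values.

\begin{center}
\begin{tabular}{lc}
\hline
Weights & $T^*/\tau_M$\\
\hline
$(1/2,1/2)$ & between $3$ and $5$\\
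$(1/3,2/3)$ & between $4$ and $7$\\
$(1/4,1/4,1/4,1/4)$ & between $5$ and $9$\\
$(0.1,0.2,0.3,0.4)$ & between $11$ and $21$\\
two unknown weights & $\infty$\\
\hline
\end{tabular}
\end{center}

The lower bound $11$ holds for any four different weights, however close they
are to $1/4$. Thus the infimal settling time is a discontinuous function of
the known weights.

\section{\label{sec5}Conclusion}

For linear fixed-time control of controllable and observable systems with
multipath measurements, the role of nilpotency depends on what is known about
the weights. With unknown weights it is necessary, and the infimal settling
time is $\nu\tau_M$. With known weights and continuous measurements, it can
be replaced by the condition that no mode is hidden. The exact value of
$T^*(\cP(a))$ for $\nu>d(a)+1$ remains open. Our bounds differ by less than a
factor of two when $q=d(a)$, but they may be far apart for other weights. The
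kernels of Section~\ref{sec3} use arbitrarily high frequencies, and their ISS
gains may be large. The trade-off between these gains and the settling time
also deserves study.

\end{document}
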